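# The I/O Complexity of Attention with Wide Values, or Which $d$ Is in $d^2$?

Claude

*Autonomous unpublished manuscript*

## Abstract

With a cache of size $M\ge d^2$, FlashAttention processes $N$ tokens of dimension $d$ using $O(N^2d^2/M)$ I/O operations. Saha and Ye proved that no algorithm computing the entries of $QK^T$ does better, even with fast matrix multiplication. Their proof never looks at the value matrix. If the values have dimension $d_v>d$, tiling costs $N^2dd_v/M$, while the lower bound stays at $N^2d^2/M$. *Which of the two is right?*

We show that on long sequences the value dimension is almost free. For every $\delta>0$, exact attention takes $O((Md_v)^\delta\cdot N^2d^2/M)$ I/O operations once $N$ exceeds a polynomial in $Md_v$. For quasi-polynomial $N$, the gap to the lower bound is polylogarithmic. Standard matrix multiplication requires $\Omega(N^2dd_v/M)$, so fast matrix multiplication gives a polynomial saving in the large cache regime. The algorithm works with any kernel in place of the exponential.

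We also prove a lower bound that does see the values. It shows that the compression bound of Saha and Ye is not tight on short sequences, and that our saving is impossible with a fixed tiling. Finally, we show that if each entry of $QK^T$ may be delivered as a few partial sums, the entire factor $d^2$ disappears from their bound, up to the same small overheads.

## 1 Introduction

Attention [VSP+17] maps queries and keys $Q,K\in\mathbb R^{N\times d}$ and values $V\in\mathbb R^{N\times d_v}$ to $\mathrm{softmax}(QK^T)V$. Its cost depends heavily on the traffic between a cache of size $M$ and a slow memory. FlashAttention [DFE+22] limits this traffic by generating the attention matrix $A=\exp(QK^T)$ one tile at a time and never storing it. For $d_v=d$ it performs $O(N^2d^2/M)$ I/O operations. Saha and Ye [SY24] showed that for $M\ge d^2$ this is optimal among algorithms that compute the entries of $QK^T$. The reason is a compression bound: $M$ numbers determine only $O(M^2/d^2)$ of these entries.

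Nothing forces $d_v$ to equal $d$. Gated attention units [HDLL22] pair narrow keys with much wider values, and kernel methods apply a kernel on low-dimensional points to many vectors. Even when $d_v=d$, the Jacobians of the outputs with respect to the queries involve the product of $A$ with a matrix of $d^2$ columns.

For $d_v>d$, a gap opens. Tiling costs $N^2dd_v/M$. Calling a fast matrix multiplication routine inside the cache saves no I/O, and calling it on a stored copy of $A$ costs at least $N^2$. For example, when $M=d^3$ and $d_v=d^2$, all these methods need $\Omega(N^2)$ I/O operations, whereas the compression bound is $N^2/d$.

We show that in this example $O(N^2/d^{1-\delta})$ I/O operations suffice, for any $\delta>0$, when $N$ is a large enough polynomial in $d$. The algorithm makes a small number of passes over $A$, grouping the tokens in different ways. It extracts only a small linear sketch from each tile, and it recovers $AV$ exactly from these sketches.

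### 1.1 Related Work

The analysis of [SY24] has been extended to backward passes [LLS+24], second-order passes [GCL26], approximate attention [PSZ26] and cache-oblivious algorithms [BCCG27]. To our knowledge, the dependence on a separate value dimension has not been determined. Our lower bounds use the division of an execution into epochs [HK81, SY24], the Loomis–Whitney argument of [ITT04], and ranks of derivatives in the style of Abelson [Abe80].

The closest algorithmic work is the data structure of Alman and Vassilevska Williams [AV26], which builds on Schönhage's identity [Sch81] and Coppersmith's algorithm [Cop82]. For $N\ge D^{18}$, it preprocesses a product of an $N\times D$ and a $D\times N$ matrix in time $O(N^2/D^{0.063})$ and returns any entry in time $O(D^{0.437})$. It also achieves query time $D^q$ for any $q>0$, with a smaller saving. See [KL26, Maj26, ANV27] for simplifications, larger inner dimensions and transposed versions.

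We take from [AV26] the idea of cutting off a Schönhage recursion so that each entry is a sum of a few stored values and a few fresh products. We need two further properties. The stored values must be fewer than the entries by a factor of about $M$, which can be far larger than the inner dimension. Also, the positions that share a stored value must fit together into rectangles, because $A$ is cheap to generate only in rectangles. Our identity isolates a term by restricting characters to a line, an idea from matching vector codes [Yek08, Efr12, DGY11].

### 1.2 Our Contributions

Throughout, $d\le d_v$ and $d^2\le M\le Nd$. Following [SY24], we study algorithms that compute the scores explicitly: the exponential is applied only to entries of $QK^T$ (Definition 2.1). Every such algorithm needs $\Omega(N^2d^2/M)$ I/O operations. We first record the classical baseline.

**Theorem 3.1.** *Among explicit algorithms that compute $AV$ by standard matrix multiplication, the I/O complexity of attention is $\Theta(N^2dd_v/M)$.*

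Our main result removes almost all of the dependence on $d_v$. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 4.1.** *Let $R=Md_v$. There is an explicit algorithm for attention with I/O complexity $O(\kappa N^2d^2/M)$, where*

- *(a) $\kappa=O_\delta(R^\delta)$, for any $\delta\in(0,1/2]$, if $N\ge R^{C\delta^{-1}\log^2(1/\delta)}$;*
- *(b) $\kappa=O(\log^3R)$ if $N\ge 2^{C\log^2R\,\log\log R}$;*
- *(c) $\kappa=O(\log(2d_v/d))$ if $N\ge 2^{CR\log R}$.*

The algorithm needs long sequences and several different tilings. The next theorem shows that neither requirement can simply be dropped, whichever matrix multiplication algorithm is used.

**Theorem 5.1.** *Every explicit algorithm for attention has I/O complexity*
$$\Omega\left(\frac{N^2d^2}{M}\cdot\min\left(\frac{d_v}{d},\ \frac{\log(M/d^2)}{\log(2Nd_v/M)}\right)\right).$$
*If it uses a fixed tiling, its I/O complexity is $\Omega(\min(N^2dd_v/M,\,N^2))$.*

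Fix $d$ and $\rho=d_v/d$, and let $M$ be large. In units of $N^2d^2/M$, the complexity is $\Theta(\rho)$ for $N\le M^{1+1/(2\rho)}$, but $O(\log 2\rho)$ for large $N$. The optimal cost per pair of tokens therefore depends on the sequence length.

Our last result concerns $QK^T$ alone. Suppose each entry may be delivered as a sum of at most $\kappa$ *installments*, produced at different times. For $\kappa=1$ the compression bound applies. Splitting the $d$ coordinates into $\kappa$ groups saves a factor of $\kappa$. We show that the saving can be exponential in $\kappa$, until the dependence on $d$ is almost gone.

**Theorem 6.1.** *The matrix $QK^T$ can be delivered*

- *(a) in $O_\delta(M^\delta)$ installments with $O_\delta(N^2/M^{1-\delta})$ I/O operations, for any $\delta\in(0,1/2]$, if $N\ge M^{C\delta^{-1}\log^2(1/\delta)}$;*
- *(b) in $O(\log^3M)$ installments with $O(N^2\log^3M/M)$ I/O operations, if $N\ge2^{C\log^2M\,\log\log M}$;*
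- *(c) in $9m+1$ installments with $O((d^2/16^m+m)N^2/M)$ I/O operations, for any integer $1\le m\le\log_4(4d)$, if $N\ge 2^{CMd\log M}$.*

*With any number of installments, $\Omega(N^2/M)$ I/O operations are necessary.*

These are asymptotic results. The constant $C$ is far too large for practical use.

## 2 Preliminaries

We write $X[i]$ for row $i$ of a matrix $X$, and $X[I,J]$ for its submatrix on rows $I$ and columns $J$. A *tile* is a set $I\times J$, where $I$ and $J$ need not be intervals. The pairing $\langle x,y\rangle=\sum_l x[l]y[l]$ is bilinear, also over $\mathbb C$. Logarithms are to base two, and $M$ is assumed to exceed an absolute constant.

### 2.1 The Attention Mechanism

The entries of $QK^T$ are the *scores*, and the entries of $A=\exp(QK^T)$ are the *weights*. The output is $D^{-1}AV$, where $D=\mathrm{diag}(A\mathbf 1)$. If we append the column $\mathbf 1$ to $V$, computing $AV$ also yields $D$. As in [SY24], we omit the shift by the row maximum that implementations use for numerical stability.

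### 2.2 The Memory Hierarchy

An algorithm is a straight-line program over $\mathbb R$ with constants and operations $+,-,\times,\div,\exp$. It must be defined on some input and correct wherever it is defined. Operations act on a cache that holds $M$ numbers. Inputs begin, and outputs end, in an unbounded memory. An I/O operation copies one number between the two levels. We store a complex number as two reals.

**Definition 2.1 (Explicit Algorithm).** An algorithm for attention is *explicit* if the argument of each $\exp$ operation, as a function of the input, is an entry of $QK^T$.

The definition does not restrict how the scores are obtained or how the weights are combined.

**Lemma 2.2.** *An explicit algorithm still outputs $D^{-1}AV$ if the weights are replaced by $N^2$ independent variables. In particular, it evaluates every weight.*

*Proof.* Every value is a rational function of the inputs and the weights. So it suffices to show that no nonzero polynomial $\sum_E p_E(Q,K,V)\prod_{i,j}A[i,j]^{E[i,j]}$ vanishes identically when $A=\exp(QK^T)$.

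Choose an input at which all the occurring $p_E$ are nonzero and the numbers $\gamma_E=\sum_{i,j}E[i,j](QK^T)[i,j]$ are distinct. Scaling this input by $\tau$ gives $\sum_E\tilde p_E(\tau)\exp(\gamma_E\tau^2)$, with nonzero polynomials $\tilde p_E$. As $\tau\to\infty$, the term with the largest $\gamma_E$ dominates. ∎

### 2.3 Epochs and Matrix Compression

Cut an execution into $T$ *epochs* of $M$ I/O operations each, the last possibly shorter. Our problems all require at least $Nd\ge M$ I/O operations, so the I/O complexity is at least $TM/2$.

Epoch $t$ has a list $x_t$ of at most $2M$ *incoming* values. These are the inputs and earlier results that it finds in the cache or reads. It has a list $y_t$ of at most $2M$ *outgoing* values. These are the values that it creates and then writes or leaves in the cache.

We use the following real version of the compression bound of [SY24].

**Lemma 2.3.** *Let $F_t$ be a set of positions whose scores are in the cache at some time in epoch $t$. There are sets $I_t,J_t\subseteq[N]$ of size at most $2M/d$ with $|F_t\setminus(I_t\times J_t)|\le4M$. In particular, $|F_t|\le8M^2/d^2$.*

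*Proof.* Take an input where the program is defined, any $d$ rows of $Q$ are independent, and any $d$ rows of $K$ are independent. Near this input the scores in $F_t$ are smooth functions of $x_t$, so their Jacobian with respect to $Q$ has rank at most $2M$.

This Jacobian is block diagonal, and block $i$ has the rows $K[j]$ with $(i,j)\in F_t$. If $F_t$ has $n_i$ positions in row $i$, it follows that $\sum_i\min(n_i,d)\le2M$. Let $I_t=\{i:n_i\ge d\}$. Then $|I_t|\le2M/d$, and the other rows contain at most $2M$ positions. Define $J_t$ symmetrically. The last claim uses $M\ge d^2$. ∎

For an explicit algorithm, $F_t$ will denote the set of positions whose weights are evaluated in epoch $t$. These sets cover $[N]^2$, so
$$T\ge\frac{N^2d^2}{8M^2}.\tag{1}$$
This gives the lower bound $\Omega(N^2d^2/M)$.

## 3 I/O Complexity of Attention with Wide Values

An algorithm *computes $AV$ by standard matrix multiplication* if it obtains output $(i,l)$ by adding the $N$ products $A[i,j]\cdot V[j,l]$ in some order and then normalizing.

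**Theorem 3.1.** *Among explicit algorithms that compute $AV$ by standard matrix multiplication, the I/O complexity of attention is $\Theta(N^2dd_v/M)$.*

Let $b_0$ be the largest power of two not exceeding $M/(16d)$. We isolate the tiling step, since we use it again later.

**Lemma 3.2.** *Let $|I|,|J|\le b_0$, and let $Y$ be a complex $|J|\times w$ matrix in memory. Then $A[I,J]\,Y$ can be added to an array in memory with $O(b_0(d+w))$ I/O operations.*

*Proof.* Load the queries in $I$ and the keys in $J$, and keep them in the cache. For each column of $Y$, load that column and the corresponding accumulators. Update the accumulators, recomputing the weights one at a time, and write them back. ∎

*Proof of Theorem 3.1.* For the upper bound, apply Lemma 3.2 with $w=d_v+1$ to each of $\lceil N/b_0\rceil^2$ tiles.

For the lower bound, fix the summation tree of each output. Consider the triples $(i,j,l)$ whose leaves are computed in epoch $t$.

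- Each weight used is incoming or has its position in $F_t$. So at most $10M^2/d^2$ pairs $(i,j)$ occur.
- Each entry of $V$ used is incoming. So at most $2M$ pairs $(j,l)$ occur.
- Each tree touched has a node, or its normalized output, among the outgoing values. So at most $2M$ pairs $(i,l)$ occur.

By the Loomis–Whitney inequality, a set of triples has size at most the square root of the product of the sizes of these three projections. This is $O(M^2/d)$. There are $N^2d_v$ leaves, so $T=\Omega(N^2dd_v/M^2)$. ∎

## 4 Fast Matrix Multiplication on Long Sequences

**Theorem 4.1.** *Let $R=Md_v$. There is an explicit algorithm for attention with I/O complexity $O(\kappa N^2d^2/M)$, where*

- *(a) $\kappa=O_\delta(R^\delta)$, for any $\delta\in(0,1/2]$, if $N\ge R^{C\delta^{-1}\log^2(1/\delta)}$;*
- *(b) $\kappa=O(\log^3R)$ if $N\ge 2^{C\log^2R\,\log\log R}$;*
- *(c) $\kappa=O(\log(2d_v/d))$ if $N\ge 2^{CR\log R}$.*

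**High Level Overview.** Let $Z$ be a matrix of formal variables. The entries of $AV$ are the coefficients of $Z$ in $\sum_{i,j}A[i,j](ZV^T)[i,j]$. We write $ZV^T$ as a sum of a few matrices, each of which is simple on the tiles of its own tiling. Some have low rank on every tile, and Lemma 3.2 handles these. The others have few distinct entries on every tile, so we only need the sum of the weights over each set of equal entries.

The decomposition comes from an identity that divides the inner dimension by four, at the price of some matrices of the second kind. When the identity is iterated, the gains multiply, while the number of matrices grows much more slowly.

### 4.1 Matching Families

**Definition 4.2 (Matching Family).** Let $L\ge2$ be a power of two, let $\Gamma=\mathbb Z_2^{\log L}$, and let $n=6r+3$ for an integer $r\ge0$. Split $\mathbb Z_n$ into the *low* residues $\mathrm{Lo}=\{-r,\dots,r\}$ and the remaining *high* residues $\mathrm{Hi}$, so that $|\mathrm{Hi}|=2|\mathrm{Lo}|$.

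An *$(L,r,h)$-family* consists of vectors $u_a,\chi_{a,\alpha}\in\mathbb Z_n^h$, for $a\in\Gamma$ and $\alpha\in\mathrm{Hi}$, such that
$$\langle\chi_{a,\alpha},u_a\rangle=\alpha,\qquad\langle\chi_{a,\alpha},u_{a'}\rangle\in\mathrm{Lo}\quad\text{for all }a'\ne a.$$

**Lemma 4.3.** *For every $L$ there is an $(L,0,L)$-family. There is also an $(L,r,3r+1)$-family with $r=60\log L$.*

*Proof.* For the first, let the $u_a$ be the standard basis vectors and put $\chi_{a,\alpha}=\alpha u_a$.

For the second, choose the $u_a\in\{\pm1\}^{3r+1}$ independently and uniformly. Represent each high residue by an integer $\alpha$ with $r<|\alpha|\le3r+1$. Let $\chi_{a,\alpha}$ agree with $\mathrm{sign}(\alpha)u_a$ on the first $|\alpha|$ coordinates and vanish elsewhere. Then $\langle\chi_{a,\alpha},u_a\rangle=\alpha$.

For $a'\ne a$, the integer $\langle\chi_{a,\alpha},u_{a'}\rangle$ is a sum of at most $3r+1$ independent signs. By Hoeffding's inequality, its absolute value exceeds $r$ with probability at most $2\exp(-(r+1)/6)$. This event depends only on $\{a,a'\}$ and $|\alpha|$. The total failure probability is therefore at most $L^2(2r+1)\exp(-(r+1)/6)<1$. ∎

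Fix a family. Let $\Lambda=\Gamma\times\mathbb Z_n^h$, and let $\Xi=\mathbb Z_n^2\cup\{\star\}$. Each symbol of $\Xi$ assigns a *label* to a pair $\ell=(a,x)$, $\ell'=(c,y)$ of elements of $\Lambda$:
$$\lambda_{(s,t)}(\ell,\ell')=(a+c,\ x+su_a,\ y+tu_c),\qquad\lambda_\star(\ell,\ell')=(\ell,\ell').$$
Note that $\lambda_{(s,t)}$ takes at most $|\Lambda|^2/L$ values.

**Lemma 4.4.** *Let $W$ be a multiple of $|\mathrm{Hi}|^2$, and let $z=(z_\ell)_{\ell\in\Lambda}$ and $v=(v_\ell)_{\ell\in\Lambda}$ be lists of vectors in $\mathbb C^W$. There are vectors $X_\tau(\lambda),Y_\tau(\lambda)\in\mathbb C^{W/4}$, which are fixed linear functions of $z$ and of $v$ respectively, such that for all $\ell,\ell'$,*
$$\langle z_\ell,v_{\ell'}\rangle=\sum_{\tau\in\Xi}\big\langle X_\tau(\lambda_\tau(\ell,\ell')),\ Y_\tau(\lambda_\tau(\ell,\ell'))\big\rangle.$$

For $r=0$, the ten terms are a form of Schönhage's ten-multiplication identity.

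*Proof.* We may assume $W=|\mathrm{Hi}|^2$, since in general we can split the coordinates into groups of this size and concatenate the results. Index the coordinates by $\mathrm{Hi}\times\mathrm{Hi}$. Let $\omega$ be a primitive $n$-th root of unity, and put $\psi_{a,\alpha}(x)=\omega^{\langle\chi_{a,\alpha},x\rangle}$. Define the following scalars, padded with zeros to length $W/4$:
$$X_{(s,t)}(g,x,y)=\frac1n\sum_{a'\in\Gamma}\ \sum_{\alpha,\beta\in\mathrm{Hi}}z_{(a',\,x-su_{a'})}[\alpha,\beta]\ \psi_{a',\alpha}(x)\,\psi_{a'+g,\beta}(y),$$
$$Y_{(s,t)}(g,x,y)=\frac1n\sum_{a'\in\Gamma}\ \sum_{\alpha,\beta\in\mathrm{Hi}}v_{(a'+g,\,y-tu_{a'+g})}[\alpha,\beta]\ \psi_{a',\alpha}(-x)\,\psi_{a'+g,\beta}(-y).$$

Fix $\ell=(a,x)$ and $\ell'=(c,y)$. Put $g=a+c$, so that $a'+g=c$ exactly when $a'=a$. Expand the following functions of $(s,t)\in\mathbb Z_n^2$ in characters:
$$nX_{(s,t)}(g,x+su_a,y+tu_c)=\sum_{\alpha,\beta\in\mathbb Z_n}\varphi_{\alpha\beta}\,\omega^{\alpha s+\beta t},$$
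$$nY_{(s,t)}(g,x+su_a,y+tu_c)=\sum_{\alpha,\beta\in\mathbb Z_n}\varphi'_{\alpha\beta}\,\omega^{-\alpha s-\beta t}.$$
For high $\alpha,\beta$, write $\zeta_{\alpha\beta}=\psi_{a,\alpha}(x)\psi_{c,\beta}(y)$.

In the first function, the terms with $a'=a$ are $z_\ell[\alpha,\beta]\,\zeta_{\alpha\beta}\,\omega^{\alpha s+\beta t}$. A term with $a'\ne a$ depends on $t$ only through $\omega^{t\langle\chi_{a'+g,\beta},u_c\rangle}$, so its frequency in $t$ is low. Hence, for high $\beta$,
$$\varphi_{\alpha\beta}=z_\ell[\alpha,\beta]\,\zeta_{\alpha\beta}\ \text{ if $\alpha$ is high},\qquad\varphi_{\alpha\beta}=0\ \text{ if $\alpha$ is low}.$$

In the second function, the terms with $a'=a$ are $v_{\ell'}[\alpha,\beta]\,\zeta_{\alpha\beta}^{-1}\,\omega^{-\alpha s-\beta t}$. A term with $a'\ne a$ depends on $s$ only through $\omega^{-s\langle\chi_{a',\alpha},u_a\rangle}$, so its frequency in $s$ is low. Hence, for high $\alpha$,
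$$\varphi'_{\alpha\beta}=v_{\ell'}[\alpha,\beta]\,\zeta_{\alpha\beta}^{-1}\ \text{ if $\beta$ is high},\qquad\varphi'_{\alpha\beta}=0\ \text{ if $\beta$ is low}.$$

By orthogonality of characters, the $n^2$ terms with $\tau\ne\star$ in the claimed identity add up to
$$\sum_{\alpha,\beta\in\mathbb Z_n}\varphi_{\alpha\beta}\varphi'_{\alpha\beta}=\langle z_\ell,v_{\ell'}\rangle+\sum_{\alpha,\beta\in\mathrm{Lo}}\varphi_{\alpha\beta}\varphi'_{\alpha\beta}.$$
It remains to set $X_\star(\ell,\ell')=(-\varphi_{\alpha\beta})_{\alpha,\beta\in\mathrm{Lo}}$ and $Y_\star(\ell,\ell')=(\varphi'_{\alpha\beta})_{\alpha,\beta\in\mathrm{Lo}}$. These vectors are linear in $z$ and in $v$ respectively, and have length $|\mathrm{Lo}|^2=W/4$. ∎

### 4.2 Decomposing a Matrix Product into Tiled Terms

Fix positive integers $m,p,k$ and a power of two $b\le M$. Put $w=(2r+1)^2p$ and $W=4^mw$, and assume
$$L^k\ge bW,\qquad N\ge bW^2|\Lambda|^{2m}.\tag{2}$$
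After adding dummy indices, which at most doubles $N$, we have $N=|\Lambda|^mB$ with $B$ a multiple of $b$. Write row and column indices as
$$i=(\ell_1,\dots,\ell_m,i_0),\qquad j=(\ell'_1,\dots,\ell'_m,j_0)\qquad\text{in }\Lambda^m\times[B].$$

Let $\sigma$ be a string over $\Xi$ of length at most $m$. Define the label $\lambda_\sigma(i,j)=(\lambda_{\sigma_f}(\ell_f,\ell'_f))_{f\le|\sigma|}$. Let the *suffix* $i_\sigma$ be $i$ with its first $|\sigma|$ components removed, and define $j_\sigma$ likewise. The *cell* of position $(i,j)$ is the triple $(\lambda_\sigma(i,j),i_\sigma,j_\sigma)$.

Given $Z,V\in\mathbb C^{N\times W}$, we define vectors $X_\sigma(\lambda,\xi)$ and $Y_\sigma(\lambda,\xi)$ of length $W/4^{|\sigma|}$, indexed by a label and a suffix. For the empty string they are the rows of $Z$ and of $V$. If $|\sigma|<m$ and $\tau\in\Xi$, let $X_{\sigma\tau}((\lambda,\lambda'),\xi)$ be the vector $X_\tau(\lambda')$ that Lemma 4.4 assigns to the list $(X_\sigma(\lambda,(\ell,\xi)))_{\ell\in\Lambda}$. Define $Y_{\sigma\tau}$ in the same way. Finally, put
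$$P_\sigma[i,j]=\big\langle X_\sigma(\lambda_\sigma(i,j),i_\sigma),\ Y_\sigma(\lambda_\sigma(i,j),j_\sigma)\big\rangle.$$
This entry depends only on the cell of $(i,j)$.

Starting from the empty string, extend each string in all possible ways until one of the following happens.

- It contains $k$ symbols other than $\star$. We call it a *table string*.
- It has length $m$ and fewer than $k$ such symbols. We call it a *block string*.

Together these are the *terminal* strings.

**Lemma 4.5.** *We have $ZV^T=\sum_\sigma P_\sigma$, summed over terminal strings. For each terminal $\sigma$, there are partitions of the rows and of the columns into groups of size $b$ such that the following hold for the resulting tiles.*

1. *The linear maps $Z\mapsto X_\sigma$ and $V\mapsto Y_\sigma$ each have at most $N^2/b$ outputs and at most $N^2/b$ nonzero coefficients.*
2. *If $\sigma$ is a block string, then $\lambda_\sigma$ is constant on each tile. Thus each tile of $P_\sigma$ is a product of a $b\times w$ matrix and a $w\times b$ matrix, read from $X_\sigma$ and $Y_\sigma$.*
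3. *If $\sigma$ is a table string, there are at most $N^2/(bW)$ cells, and each tile meets at most $b$ of them.*

*Proof.* The empty string gives $ZV^T$, and Lemma 4.4 gives $P_\sigma=\sum_{\tau\in\Xi}P_{\sigma\tau}$. This proves the decomposition.

For item 1, there are at most $|\Lambda|^{2|\sigma|}$ labels and exactly $N/|\Lambda|^{|\sigma|}$ suffixes. So $X_\sigma$ has at most $NW|\Lambda|^{|\sigma|}$ coordinates. Each depends only on the $W|\Lambda|^{|\sigma|}$ entries of $Z$ in the rows with the given suffix. By (2), the product of these counts is at most $N^2/b$. The same holds for $Y_\sigma$.

For item 2, form a row group by fixing $\ell_1,\dots,\ell_m$ and letting $i_0$ range over an interval of length $b$. Group the columns in the same way.

For item 3, each symbol other than $\star$ divides the number of labels by $L$. So there are at most $N^2/L^k\le N^2/(bW)$ cells.

To build the tiles, let $S$ be the set of the $k$ places $f$ where $\sigma_f\ne\star$, and write $\sigma_f=(s_f,t_f)$ there. For a row $i$ with $\ell_f=(a_f,x_f)$, define
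$$a(i)=(a_f)_{f\in S}\in\Gamma^k,\qquad\pi(i)=\big((x_f+s_fu_{a_f})_{f\in S},\ (\ell_f)_{f\notin S},\ i_0\big).$$
The map $i\mapsto(a(i),\pi(i))$ is a bijection onto $\Gamma^k\times(\mathbb Z_n^h)^k\times\Lambda^{m-k}\times[B]$. Define $c(j)$ and $\pi'(j)$ for columns in the same way, with $t_f$ in place of $s_f$. The cell of $(i,j)$ is determined by $a(i)+c(j)$, $\pi(i)$ and $\pi'(j)$.

Since $b\le L^k$ is a power of two, $\Gamma^k$ has a subgroup $H$ of order $b$. Form a row group by fixing $\pi(i)$ and letting $a(i)$ range over a coset of $H$. Group the columns likewise. On a tile, $\pi(i)$ and $\pi'(j)$ are constant, and $a(i)+c(j)$ ranges over a single coset of $H$. ∎

Define the *cost* of the decomposition to be
$$\kappa=\#\{\text{table strings}\}+(2r+1)^2\cdot\#\{\text{block strings}\}.$$

**Lemma 4.6.** *Let $m,p,b$ be given, and put $R_0=4^mpM$. For a suitable absolute constant $C_0$, a family and an integer $k$ satisfying (2) can be chosen with*

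- *(a) $\kappa=O_\delta(R_0^{2\delta})$, for any $\delta\in(0,1/2]$, if $N\ge R_0^{C_0\delta^{-1}\log^2(1/\delta)}$;*
- *(b) $\kappa=O(\log^3R_0)$ if $N\ge2^{C_0\log^2R_0\,\log\log R_0}$;*
- *(c) $r=0$, one block string and $9m$ table strings, if $N\ge2^{C_0R_0\log R_0}$.*

*Proof.* We have $bW\le(2r+1)^2R_0$ and $2m\le\log R_0$. So (2) follows from
$$L^k\ge(2r+1)^2R_0,\qquad N\ge n^4R_0^{\,2+\log|\Lambda|}.$$

For (a), take the second family of Lemma 4.3 with $\log L=\lceil40\delta^{-1}\log(1/\delta)\rceil$. Then $n\le363\log L\le 363\cdot41\,\delta^{-2}$ and $L^\delta\ge\delta^{-40}$, which gives $n^2\le\delta L^\delta$. Also,
$$\log|\Lambda|=\log L+(3r+1)\log n=O(\delta^{-1}\log^2(1/\delta)).$$
Let $k$ be least with $L^k\ge n^2R_0$. Both conditions now hold.

Padding with stars maps the terminal strings injectively to strings of length $m$ with at most $k$ symbols other than $\star$. So the number of terminal strings is at most
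$$\sum_{e\le k}\binom me n^{2e}\le L^{\delta k}(1+n^2L^{-\delta})^m\le(Ln^2R_0)^\delta(1+\delta)^m\le(Ln^2)^\delta R_0^{2\delta}.$$
The last step uses $(1+\delta)^m\le4^{\delta m}\le R_0^\delta$. Since $L$, $n$ and $r$ depend only on $\delta$, the bound on $\kappa$ follows.

For (b) and (c), take $k=1$. There is then one block string, and there are $mn^2$ table strings. For (b), use the second family with the least $L$ such that $L\ge(120\log L+1)^2R_0$. Then $n=O(\log R_0)$ and $\log|\Lambda|=O(\log R_0\log\log R_0)$. For (c), use the first family with $R_0\le L<2R_0$. Then $n=3$ and $\log|\Lambda|=O(R_0)$. ∎

### 4.3 The Algorithm

Take $b=b_0$, $p=d$ and $m=\lceil\log_4((d_v+1)/d)\rceil$. Then $W\ge d_v+1$ and $R\le R_0\le8R$. Choose the remaining parameters by Lemma 4.6, using $\delta/2$ in case (a). Weights in dummy rows and columns are treated as zero and are never evaluated. Let $E_\sigma$ be the matrix of the linear map $Z\mapsto X_\sigma$. It does not depend on the input.

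> **Algorithm 1: RegroupedAttention**$(Q,K,V,M)$
>
> 1. Append $\mathbf 1$ to $V$ and pad it with zeros to size $N\times W$. Set $O\gets0$.
> 2. For each terminal string $\sigma$:
>    - (i) Compute $Y_\sigma$ from $V$. Initialize a zero array $G_\sigma$ with the shape of $X_\sigma$.
>    - (ii) If $\sigma$ is a block string, visit each of its tiles $I\times J$. With $\lambda$ the label of the tile, add $A[I,J]\,(Y_\sigma(\lambda,j_\sigma))_{j\in J}$ to $(G_\sigma(\lambda,i_\sigma))_{i\in I}$.
>    - (iii) If $\sigma$ is a table string, initialize a zero counter for each cell. Visit each tile, and add each of its weights to the counter of that weight's cell. Then, for each cell $(\lambda,\xi,\xi')$, add its counter times $Y_\sigma(\lambda,\xi')$ to $G_\sigma(\lambda,\xi)$.
>    - (iv) Set $O\gets O+E_\sigma^TG_\sigma$.
> 3. In each original row of $O$, divide the first $d_v$ entries by entry $d_v+1$, and output them.

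*Correctness of Algorithm 1.* Both (ii) and (iii) compute
$$G_\sigma(\lambda,\xi)=\sum_{(i,j):\ \lambda_\sigma(i,j)=\lambda,\ i_\sigma=\xi}A[i,j]\,Y_\sigma(\lambda,j_\sigma).$$
Regard arrays as vectors. For every $Z$, Lemma 4.5 gives
$$\langle Z,AV\rangle=\sum_{i,j}A[i,j](ZV^T)[i,j]=\sum_\sigma\sum_{i,j}A[i,j]P_\sigma[i,j]=\sum_\sigma\langle E_\sigma Z,G_\sigma\rangle=\langle Z,O\rangle.$$
Hence $O=AV$, and column $d_v+1$ of $O$ holds the row sums of $A$. The exponential is applied only to scores, so the algorithm is explicit. ∎

*I/O Complexity of Algorithm 1.* A linear map, or its transpose, can be applied with $O(1)$ I/O operations per output and per nonzero coefficient. By item 1 of Lemma 4.5 and by (2), steps (i) and (iv) cost $O(N^2/b)$ per string. Steps 1 and 3 cost $O(NW)=O(N^2/b)$.

By Lemma 3.2, step (ii) costs $O(b(d+w))$ on each of the $N^2/b^2$ tiles. This is $O((2r+1)^2N^2d/b)$ per block string.

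In step (iii), a tile needs $b$ queries, $b$ keys and, by item 3, at most $b$ counters. These fit in the cache together, so a tile costs $O(bd)$. Initializing the counters and the final loop cost $O(W)$ per cell, which is $O(N^2/b)$ in all. Hence a table string costs $O(N^2d/b)$.

The total is $O(\kappa N^2d/b)=O(\kappa N^2d^2/M)$. Together with Lemma 4.6, this proves Theorem 4.1. ∎

No property of the exponential was used. The weight $A[i,j]$ may be any function of $i,j,Q[i],K[j]$ that can be evaluated in half the cache, so masks and other kernels are covered. The decomposition is also valid over every field with a primitive $n$-th root of unity, including finite fields. In particular, it does not rely on packing data into real numbers.

## 5 Fast Matrix Multiplication on Short Sequences

An explicit algorithm *uses a fixed tiling* if there is a single grid of $O(N^2d^2/M^2)$ tiles partitioning $[N]^2$ such that every $F_t$ is a union of tiles. It may combine the weights in any way.

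**Theorem 5.1.** *Every explicit algorithm for attention has I/O complexity*
$$\Omega\left(\frac{N^2d^2}{M}\cdot\min\left(\frac{d_v}{d},\ \frac{\log(M/d^2)}{\log(2Nd_v/M)}\right)\right).$$
*If it uses a fixed tiling, its I/O complexity is $\Omega(\min(N^2dd_v/M,\,N^2))$.*

The idea is to perturb the weights in directions that change no outgoing value to first order. The effect of such a perturbation on the dependence on $V$ must still pass through the outgoing values, and this bounds a rank.

By Lemma 2.2 we may treat the weights as variables. Then $y_t=f_t(x_t,A)$, where $f_t$ is rational and involves only the weights in $F_t$. Fix a base point where the program is defined and $D$ is invertible. All derivatives are taken there.

Call $\Delta\in\mathbb R^{N\times N}$ *silent* if $\Delta\mathbf 1=0$ and $\partial_Af_t[\Delta]=0$ for every $t$. Here $\partial_A$ holds $x_t$ fixed. Thus epoch $t$ imposes at most $2M$ linear conditions, all on the entries of $\Delta$ in $F_t$.

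**Lemma 5.2.** *There are matrices $U_t$ with at most $2M$ columns such that every silent $\Delta$ satisfies*
$$\Delta\otimes\mathrm{Id}_{d_v}=\sum_tU_tH_t(\Delta)$$
*for some matrices $H_t(\Delta)$, where $H_t(\Delta)=0$ whenever $\Delta$ vanishes on $F_t$.*

*Proof.* Run the program on $A+\varepsilon\Delta$ and $V+\eta V'$. Use superscripts for derivatives at $\varepsilon=\eta=0$.

Each incoming value is an entry of $Q,K,V$ or an outgoing value of an earlier epoch. Since $y_t^{\varepsilon}=\partial_xf_t[x_t^\varepsilon]+\partial_Af_t[\Delta]$, induction on $t$ shows that $x_t^\varepsilon$ and $y_t^\varepsilon$ vanish. The chain rule therefore gives
$$y_t^{\varepsilon\eta}=\partial_xf_t[x_t^{\varepsilon\eta}]+\partial_x\partial_Af_t[x_t^\eta,\Delta].$$
The last term is linear in $V'$, and we write it as $H_t(\Delta)V'$. It is zero if $\Delta$ vanishes on $F_t$.

The inputs have zero mixed derivative. Unrolling this linear recurrence shows that the mixed derivative of the output is $\sum_tU'_tH_t(\Delta)V'$, where $U'_t$ depends only on the base point and has at most $2M$ columns. Since $\Delta\mathbf 1=0$, the matrix $D$ does not change, so this derivative also equals $D^{-1}\Delta V'$. Take $U_t=(D\otimes\mathrm{Id}_{d_v})U'_t$. ∎

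Put $\theta=TM^2/(N^2d^2)$, so that the I/O complexity is at least $\theta N^2d^2/(2M)$. Put $\mu=32\theta$. By (1), $\mu\ge4$.

Call a position *regular* if it lies in at most $\mu$ of the sets $F_t$ and in none of the sets $F_t\setminus(I_t\times J_t)$. Two regular positions are in the same *class* if they lie in exactly the same sets $F_t$. Let $\gamma$ be the number of classes.

**Lemma 5.3.** *If $16M(T+\mu\gamma)\le N^2$, then $\theta\ge d_v/(8d)$.*

*Proof.* By Lemma 2.3, $\sum_t|F_t|\le8\theta N^2=\mu N^2/4$. So at most $N^2/4+4MT$ positions are not regular.

Consider the matrices supported on one class. Being silent imposes at most $2M\mu$ conditions from the epochs. It also imposes at most $2M$ row-sum conditions, since the class lies in some $I_t\times J_t$. Let $\mathcal S$ be the direct sum, over the classes, of the spaces of silent matrices supported on that class. Then
$$\dim\mathcal S\ge\tfrac34N^2-4MT-4M\mu\gamma\ge\tfrac12N^2.$$

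Let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times N}$ onto $\mathcal S$. Let $\Delta^{\alpha\beta}$ be the image under $\Pi$ of the matrix with a single $1$ at $(\alpha,\beta)$. This matrix is silent. It is supported on the class of $(\alpha,\beta)$ if that position is regular, and it is zero otherwise.

Define the $N^2\times N^2$ matrix
$$\Phi[(i,\beta),(\alpha,j)]=\Delta^{\alpha\beta}[i,j].$$
Its entries are those of $\Pi$ rearranged, and its diagonal is that of $\Pi$. Hence $\mathrm{tr}\,\Phi=\|\Phi\|_F^2=\dim\mathcal S$. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives
$$\mathrm{rank}\,\Phi\ge\frac{(\mathrm{tr}\,\Phi)^2}{\|\Phi\|_F^2}\ge\frac{N^2}{2}.$$

After reordering, $\Phi\otimes\mathrm{Id}_{d_v}$ is the block matrix whose block $(\beta,\alpha)$ is $\Delta^{\alpha\beta}\otimes\mathrm{Id}_{d_v}$. By Lemma 5.2, it is the sum over $t$ of the block matrices with blocks $U_tH_t(\Delta^{\alpha\beta})$.

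In summand $t$, each block row has rank at most $2M$, because it has $U_t$ as a left factor. A block can be nonzero only if $(\alpha,\beta)$ is regular and its class meets $F_t$. In that case $(\alpha,\beta)\in F_t$, and regularity gives $\beta\in J_t$. So at most $2M/d$ block rows are nonzero, and the summand has rank at most $4M^2/d$.

Comparing ranks gives $d_vN^2/2\le4TM^2/d$, which is the claim. ∎

*Proof of Theorem 5.1.* If $\theta\ge d_v/(8d)$, both statements hold. Otherwise, Lemma 5.3 gives $N^2<16M(T+\mu\gamma)$.

For a fixed tiling, $\gamma$ is at most the number of tiles, so $\mu\gamma=O(\theta N^2d^2/M^2)=O(T)$. Hence $TM=\Omega(N^2)$.

In general, a class is determined by a nonempty set of at most $\mu$ epochs, so $\gamma\le T^\mu$. Also, $T=\theta(Nd/M)^2\le(Nd_v/M)^2$. Using $N\ge M/d$, and $32\mu\le4^\mu$ for $\mu\ge4$, we obtain
$$\frac{M}{d^2}\le\frac{N^2}{M}<32\mu T^\mu\le\left(\frac{2Nd_v}{M}\right)^{2\mu}.$$
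Taking logarithms gives $64\theta>\log(M/d^2)/\log(2Nd_v/M)$. ∎

## 6 I/O Complexity of $QK^T$ in Installments

In this section, an algorithm may *emit* a value in its cache to any position $(i,j)$ at no cost. It *delivers $QK^T$ in $\kappa$ installments* if every position receives at most $\kappa$ values and these add up to its score. For $\kappa=1$, Lemma 2.3 gives the lower bound $\Omega(N^2d^2/M)$.

**Theorem 6.1.** *The matrix $QK^T$ can be delivered*

- *(a) in $O_\delta(M^\delta)$ installments with $O_\delta(N^2/M^{1-\delta})$ I/O operations, for any $\delta\in(0,1/2]$, if $N\ge M^{C\delta^{-1}\log^2(1/\delta)}$;*
- *(b) in $O(\log^3M)$ installments with $O(N^2\log^3M/M)$ I/O operations, if $N\ge2^{C\log^2M\,\log\log M}$;*
- *(c) in $9m+1$ installments with $O((d^2/16^m+m)N^2/M)$ I/O operations, for any integer $1\le m\le\log_4(4d)$, if $N\ge 2^{CMd\log M}$.*

*With any number of installments, $\Omega(N^2/M)$ I/O operations are necessary.*

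*Proof.* Let $b$ be the largest power of two not exceeding $M$, and let $p=\lceil d/4^m\rceil$. In cases (a) and (b), take $m=\lfloor\log_4(4d)\rfloor$, so that $p=1$. In all cases $R_0\le5Md\le M^2$. Choose the remaining parameters by Lemma 4.6, using $\delta/4$ in case (a).

Apply Lemma 4.5 to $Q$ and $K$, padded to width $W$. For each terminal string, compute $X_\sigma$ and $Y_\sigma$ with $O(N^2/M)$ I/O operations. Since $QK^T$ is real, it is enough to emit real parts.

For a table string, compute the value of each cell with $O(W)$ I/O operations, and emit it to all positions in that cell. This uses one installment and $O(N^2/M)$ I/O operations.

For a block string, split the $w$ coordinates into $(2r+1)^2$ groups of size $p$. For each group, cover every tile by subtiles of side $\Theta(M/p)$ whose two factors fit in the cache, and emit their products. Each group uses one installment and $O(N^2p^2/M)$ I/O operations. Summing over the terminal strings gives (a), (b) and (c).

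For the lower bound, fix an input where the program is defined. A value emitted in epoch $t$ is a smooth function of $x_t$. By the chain rule, its matrix of mixed derivatives $\partial_Q\partial_K$ lies in the span of the matrices
$$\partial_Q\partial_Kx_t[e]\qquad\text{and}\qquad(\partial_Qx_t[e])(\partial_Kx_t[e'])^T,$$
where $e,e'$ range over the incoming values. This span has dimension at most $2M+4M^2\le6M^2$.

The mixed derivative matrices of the $N^2$ scores are nonzero and have disjoint supports, so they are linearly independent. They all lie in the sum of these $T$ spans. Therefore $6M^2T\ge N^2$, and the I/O complexity is at least $N^2/(12M)$. ∎

## 7 Conclusion

On long sequences, both factors of $d$ in $N^2d^2/M$ are the key dimension. The compression bound of Saha and Ye, which ignores the values, is tight up to a factor $(Md_v)^\delta$ at polynomial lengths and up to a polylogarithmic factor at quasi-polynomial lengths. Standard matrix multiplication cannot achieve this, and on short sequences the bound is not tight. For $QK^T$ itself, the factor $d^2$ is the price of holding each entry in one piece.

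Our lower bounds for attention apply only to explicit algorithms, and Algorithm 1 gives no gain when $d_v=d$. We leave open whether the overhead in Theorem 4.1 can be made polylogarithmic for polynomial $N$, and whether a polynomial saving is already possible at $N=M^{1+\varepsilon}$ for every $\varepsilon>0$.
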